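\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fR}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two phases in the low-disorder regime: functional limit theorems and large deviations for deep random neural networks of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the low-disorder regime, an infinitely wide random neural network on the sphere collapses to a constant as its depth $L$ grows. Di Lillo, Macci and Pacchiarotti proved a functional limit theorem and a large deviation principle for what remains after centering. We determine the finite widths $n$ for which these results hold. The answer compares the slope $m=\kappa'(1)$ of the kernel with the slope $\chi\in(-1,1)$ of the variance map, which the kernel does not determine. Let $n_L^*$ be $L$, $L^2$ or $(\chi^2/m)^L$ according as $\chi^2<m$, $\chi^2=m$ or $\chi^2>m$. For depths up to $e^{cn}$, the limit theorem holds if and only if $n\gg n_L^*$, and the large deviation principle holds if and only if $n\gg m^{-L}n_L^*$. We also find the limit beyond the first threshold. If $\chi^2\le m$, the infinite-width field remains correct up to one random scalar, even for $L\gg n$. If $\chi^2>m$, it is replaced at depth $\log n/\log(\chi^2/m)+O(1)$ by a second explicit Gaussian field, through a non-Gaussian transition window. GELU networks with weight variance $2$ and calibrated bias belong to this second phase.
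\end{abstract}

\section{Introduction}
A fully connected neural network with independent Gaussian weights becomes a Gaussian random field when its width $n$ tends to infinity at fixed depth $L$ \cite{Neal,Hanin}. Rates, higher-order corrections and large deviations for this limit are available; see, for instance, \cite{FHMNP,NO,MPPTT}. For inputs on the sphere, the covariance of the limit $T_L$ is the $L$-fold iterate of a kernel $\kappa$, and the number $m=\kappa'(1)$ separates three regimes \cite{DMSV,DMM}. In the low-disorder regime $m<1$, the field $T_L$ flattens into a random constant. Di Lillo, Macci and Pacchiarotti \cite{DMP} described the part that still depends on the input. With $N$ the North Pole, they proved that $m^{-L/2}(T_L-T_L(N))$ converges weakly in $C(\Sd)$ to a Gaussian field $G$, and that $T_L-T_L(N)$ satisfies a large deviation principle (LDP) with speed $m^{-L}$.

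These theorems concern a signal of size $m^{L/2}$, computed after sending $n$ to infinity. A network of width $n$ has fluctuations of size $n^{-1/2}$, which exceed this signal once $L$ is a large multiple of $\log n$. At such depths a Gaussian approximation of the uncentered output, even one with an error polynomial in $1/n$ uniformly in $L$, does not detect the signal. We therefore ask: \emph{which finite networks have $G$ as their deep limit, and what do the others compute?}

Work on joint limits points to $L/n$ as the parameter that measures the distance from infinite width \cite{HN,Hierarchies,LNR}. In particular, Hanin and Nica \cite{HN} proved log-normal limits for the gradients of ReLU networks. For general Lipschitz activations and general weights, Celli \cite{Celli} proved a finite-dimensional central limit theorem for $L=O((\log n)^{1/3})$. Caesar \cite{Caesar} used the exact two-input Markov chain, which we also use, to compute formally the $1/n$ drift and variance of the logarithmic distance between two inputs. The slope $\chi$ of the variance map is familiar from mean-field theory: $\chi$ and $m$ give the two depth scales of \cite{SGGS}, and are the parallel and perpendicular susceptibilities of \cite[Chapter 5]{RYH}. The latter reference also contains the infinite-width recursion by which a difference of norms feeds the distance between two inputs. On the sphere this difference vanishes at infinite width, so $\chi$ plays no role in \cite{DMSV,DMP}.

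In this paper we show that finite width splits the low-disorder regime along the curve $\chi^2=m$, inside the region where both mean-field recursions are stable. If $\chi^2\le m$, the centered network is asymptotically a scalar multiple of $G$ at all depths $1\ll L\le e^{c_0n}$. Thus the breakdown of the infinite-width theory at $L\asymp n$ affects only the amplitude. If $\chi^2>m$, the $n^{-1/2}$ fluctuations of the norms of the first hidden layers decay more slowly than the signal, and they overtake it at logarithmic depth. From then on the network computes, up to scale and an additive constant, the squared norm of an early hidden layer. We identify the resulting Gaussian field and the transition window. In all cases we obtain necessary and sufficient conditions on $(n,L)$ for each of the two theorems of \cite{DMP}. To our knowledge, neither this transition nor these conditions have appeared before.

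The proofs divide the network at depth $(\log n)^2$. The first part is studied forwards, by moment estimates. The second part is linearized and studied backwards, conditionally on the trajectory of one input; Gaussian conditioning of this kind is standard (see, e.g., \cite{Bolt}). An anti-concentration argument keeps the relative error of the linearization small over exponentially many layers.

Section \ref{s:pre} introduces the model and the limit fields. Section \ref{s:weak} contains the weak convergence results and examples, and Section \ref{s:ld} the large deviation result. Section \ref{s:rem} comments on the hypotheses. The proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{s:pre}
Throughout, $d\ge1$ is fixed, $Z,Z'$ are independent standard normal variables, and $Z_t=tZ+\sqrt{1-t^2}Z'$. We write $\|\cdot\|$ for the supremum norm on $\Sd$, $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, and $\Rightarrow$ for weak convergence in $C(\Sd)$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $L$ or the layer.

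\subsection{Random neural networks}
Let $\sigma$ be the activation, $\Gamma_W$ the weight variance and $\Gamma_b\in[0,1)$ the bias variance. Put $\phi=\sqrt{\Gamma_W}\,\sigma$, and impose the calibration $\Gamma_b+\E\phi(Z)^2=1$ of \cite{DMP}. Absorbing the biases into the weights, we define
\[
h_0(x)=\big(\sqrt{1-\Gamma_b}\,x,\sqrt{\Gamma_b}\big),\qquad
h_{\ell+1}(x)=\big(n^{-1/2}\phi(W_\ell h_\ell(x)),\sqrt{\Gamma_b}\big)\in\R^{n+1}.
\]
The output is $T_{L,n}(x)=\ip{w}{h_L(x)}$. The matrices $W_\ell$ have $n$ rows, and all entries of the $W_\ell$ and of $w$ are independent standard normals. We take $L=L_n\to\infty$ as $n\to\infty$, and set
\[
U_n=T_{L,n}-T_{L,n}(N),\qquad q_\ell(x)=|h_\ell(x)|^2 .
\]
The kernel and the variance map are
\[
\kappa(t)=\Gamma_b+\E[\phi(Z)\phi(Z_t)],\qquad V(q)=\Gamma_b+\E\phi(\sqrt qZ)^2 .
\]
Let $\kappa_0(t)=\Gamma_b+(1-\Gamma_b)t$ and $\kappa_{\ell+1}=\kappa\circ\kappa_\ell$. We need four constants:
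\begin{align*}
m&=\kappa'(1)=\E\phi'(Z)^2,&\chi&=V'(1)=\E[Z\phi(Z)\phi'(Z)],\\
\mu&=\E[\phi(Z)^2\phi'(Z)^2],&\nu&=\E[Z^2\phi'(Z)^2].
\end{align*}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\phi$ is Lipschitz, and there is a finite set $F$ such that $\phi'$ exists and is Lipschitz on each component of $\R\setminus F$. Moreover $0<m<1$ and $|\chi|<1$.
\end{assumption}

\subsection{Two phases and two limit fields}
We define the critical width at depth $L$ by
\[
n_L^*=\begin{cases}
L&\text{if }\chi^2<m\quad(\text{\emph{angular phase}}),\\
L^2&\text{if }\chi^2=m\quad(\text{\emph{borderline case}}),\\
(\chi^2/m)^L&\text{if }\chi^2>m\quad(\text{\emph{radial phase}}).
\end{cases}
\]
Let $\psi(t)=\E[\phi(Z)^2\phi(Z_t)^2]$ and $\Psi=\psi(1)-\psi$. Put
\[
\fL(t)=\lim_{\ell\to\infty}m^{-\ell}(1-\kappa_\ell(t))
\qquad\text{and, in the radial phase,}\qquad
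\fR(t)=\sum_{\ell\ge0}\frac{\Psi(\kappa_\ell(t))}{\chi^{2\ell+2}}.
\]

\begin{lemma}\label{l:basic}
The limit and the series converge uniformly. The functions $\fL$ and $\fR$ are positive on $(-1,1)$ and bounded by $C(1-t)$. Moreover $\mu>0$, $\nu>\chi^2$ and $\chi\ge-\frac12$, and $\chi^2\ge m$ implies $\chi>0$.
\end{lemma}

Let $G$ and $R$ be continuous centered Gaussian fields that vanish at $N$ and satisfy
\[
\E(G(x)-G(y))^2=2\fL(\ip xy),\qquad \E(R(x)-R(y))^2=2\fR(\ip xy).
\]
For $\Gamma_b=0$, $G$ is the deep limit found in \cite{DMP}. We denote by $I_1(f)$ half the squared norm of $f$ in the reproducing kernel Hilbert space of $G$, with $I_1=\infty$ outside that space. This is the rate function of \cite[Theorem 4.1]{DMP}.

\subsection{Tightness and large deviations}
We use two classical results. Let $p=2d+2$.
\begin{itemize}
\item \emph{Kolmogorov's criterion} \cite{Kall}. If a continuous Hilbert-valued field $f$ on $\Sd$ satisfies $\|\,|f(x)-f(y)|\,\|_p\le a|x-y|^{1/2}$, then a H\"older seminorm of $f$ has $L^p$ norm at most $Ca$. The exponent and $C$ depend only on $d$. For real fields vanishing at $N$, this gives tightness in $C(\Sd)$.
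\item \emph{Chevet's theorem} \cite{Chevet}; see also \cite{Baldi}. If centered Gaussian fields satisfy $G_n\Rightarrow G$ and $v_n\to\infty$, then $G_n/\sqrt{v_n}$ satisfies the LDP with speed $v_n$ and good rate function $I_1$.
\end{itemize}
For Bernstein's inequality, concentration on the sphere and norms of Gaussian matrices we refer to \cite{Ver}.

\section{Weak convergence results}\label{s:weak}
There is a constant $c_0>0$, depending only on $\phi$ and $d$, such that the three theorems of this section hold for every sequence of depths with
\begin{equation}\label{e:range}
L\to\infty,\qquad L\le e^{c_0n}.
\end{equation}

\begin{theorem}\label{t:ang}
Assume $\chi^2\le m$. There are positive random variables $A_n$ such that
\[
U_n/A_n\Rightarrow G .
\]
The convergence persists after conditioning on any events in $\sigma(A_n)$ whose probabilities are bounded away from zero. In particular, $U_n/\|U_n\|\Rightarrow G/\|G\|$.
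\end{theorem}

\begin{theorem}\label{t:rad}
Assume $\chi^2>m$. Put $\lambda_n=(n_L^*/n)^{1/2}$ and $\gamma=\frac12\sqrt{(\nu-m)/(\chi^2-m)}$.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\lambda\in[0,\infty)$, then, with $G$, $Z$ and $R$ independent,
\[
m^{-L/2}U_n\Rightarrow G+\gamma\lambda ZR .
\]
\item[(ii)] If $\lambda_n\to\infty$, there are nonzero random variables $A_n$ such that $U_n/A_n\Rightarrow R$. Moreover $U_n/\|U_n\|\Rightarrow R/\|R\|$ and, for every $t>0$,
\begin{equation}\label{e:early}
\lim_{j\to\infty}\limsup_{n\to\infty}
\PP\Big(\big\|U_n/A_n-\sqrt n\,\chi^{-j}(q_j(\cdot)-q_j(N))\big\|>t\Big)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Thus $R$ takes over from $G$ within a bounded number of layers around the depth $\log n/\log(\chi^2/m)$. The next theorem says when the limit theorem of \cite{DMP} holds with its original normalization.

\begin{theorem}\label{t:clt}
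In all three cases, $m^{-L/2}U_n\Rightarrow G$ if and only if $n/n_L^*\to\infty$.
\end{theorem}

\begin{remark}[When the two limits differ]\label{r:diff}
The law of the direction of a centered Gaussian vector determines its covariance up to a factor. So $G/\|G\|$ and $R/\|R\|$ have the same law only if $\fR=c\fL$. Write $\fL=\fL_0\circ\kappa_0$ and $\fR=\fR_0\circ\kappa_0$. Near $t=1$ we have $\fL_0\circ\kappa=m\fL_0$ and $\chi^2\fR_0=\Psi+\fR_0\circ\kappa$. Proportionality therefore gives $\Psi=c(\chi^2-m)\fL_0$ near $1$ and, by analyticity,
\begin{equation}\label{e:schroeder}
\Psi\circ\kappa=m\Psi\quad\text{on }(-1,1).
\end{equation}
This identity fails in both radial examples below.
\end{remark}

\subsection{Some examples}
\begin{example}[Angular phase]
For ReLU with $\Gamma_b\in(0,1)$ we have $m=\chi=1-\Gamma_b$, so $\chi^2<m$. For $\tanh$, Gaussian integration by parts gives $\chi=m+\E[\phi(Z)\phi''(Z)]<m$. For the activation $e^{-a^2x^2/2}$ treated in \cite{DMP}, $\chi=-a^2/(1+2a^2)<0$. By Lemma \ref{l:basic}, the last two are angular whenever $m<1$.
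\end{example}

\begin{example}[Smoothed absolute value]
Let $\sigma(x)=\sqrt{a^2+x^2}$ with $a>0$, and let $\Gamma_b=0$. Then $\chi=\Gamma_W=(1+a^2)^{-1}$, and Jensen's inequality gives
\[
m=\chi\,\E\frac{Z^2}{a^2+Z^2}<\chi^2 .
\]
The network is radial for every $a$. Here $\Psi(t)=2\chi^2(1-t^2)$, so \eqref{e:schroeder} would force $\kappa(t)=\sqrt{1-m+mt^2}$. This is impossible, because the Taylor coefficients of $\kappa$ are nonnegative.

The reflected activation $2\E\sigma(Z)-\sigma$ has the same kernel. Its variance slope is $\chi(1-2\E\sigma(Z)\,\E[Z^2/\sigma(Z)])$, which is at most $\chi(1-4/\pi)<0$ by Cauchy--Schwarz. It is therefore angular, and the phase cannot be read from the fields $T_L$.
\end{example}

\begin{example}[GELU]
Let $\sigma(x)=x\PP(Z\le x)$ and $\Gamma_W=2$. With $a=(2\pi\sqrt3)^{-1}$, Gaussian integration by parts gives
\[
\Gamma_b=\tfrac13-2a\approx0.150,\qquad m=\tfrac23+\tfrac83a\approx0.912,\qquad \chi=\tfrac23+\tfrac{10}3a\approx0.973 .
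\]
Since $\chi^2\approx0.947$, the network is radial. Differentiating \eqref{e:schroeder} twice at $1$ would give $\psi''(1)/\psi'(1)=\kappa''(1)/(m-m^2)=6a/(m-m^2)>6$. On the other hand, with all functions evaluated at $Z$,
\[
\|\sigma'^2+\sigma\sigma''\|_2\le1.13\,\|\sigma'\|_2+\|Z\sigma''\|_2=1.13\sqrt{m/2}+\sqrt{5a/9}<1,
\]
and $\|\sigma\sigma'\|_2\ge\chi/2$. Hence $\psi''(1)/\psi'(1)<4/\chi^2<5$, and the two limits differ.
\end{example}

\section{Large deviation results}\label{s:ld}
The LDP of \cite{DMP} needs much wider networks than the limit theorem. The ratio of the two thresholds is exactly the speed $v_L=m^{-L}$.

\begin{theorem}\label{t:ldp}
Let $L=L_n\to\infty$. The sequence $\{U_n\}$ satisfies the LDP in $C(\Sd)$ with speed $v_L$ and good rate function $I_1$ if and only if
\[
\frac{n}{v_L\,n_L^*}\to\infty .
\]
\end{theorem}

Explicitly, the threshold is $Lm^{-L}$ in the angular phase, $L^2m^{-L}$ in the borderline case and $(\chi/m)^{2L}$ in the radial phase. When the condition fails, the upper bound of the LDP already fails at a single input.

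\begin{remark}[Centering by the spherical average]
Subtracting the spherical average is a linear homeomorphism from $\{f:f(N)=0\}$ onto the continuous functions with mean zero. Hence all four theorems, including the necessity statements, transfer to the second centering of \cite{DMP}.
\end{remark}

\section{Some remarks on the hypotheses}\label{s:rem}
An exponential bound on the depth cannot be dropped from \eqref{e:range}. For ReLU, the vectors $h_\ell(x)$ and $h_\ell(N)$ have nonnegative entries when $\ell\ge1$. Each neuron of the next layer is thus inactive at both inputs with conditional probability at least $1/4$. If $L/4^n\to\infty$, it follows that $U_n(x)=0$ with probability tending to one.

The condition $|\chi|<1$ says that the calibrated variance $q=1$ is a linearly stable fixed point of $V$. No global condition on $V$ is needed. We make no claim for $\chi\ge1$, or for the sparse and high-disorder regimes.

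\appendix
\section{Proofs}\label{app}
Let $\mathcal F_\ell=\sigma(W_0,\dots,W_{\ell-1})$ and $\widetilde m(q)=\E\phi'(\sqrt qZ)^2$. For $x,y\in\Sd$ write
\[
D_\ell=|h_\ell(x)-h_\ell(y)|^2,\qquad \delta_\ell=q_\ell(x)-q_\ell(y),\qquad e_\ell=|q_\ell(x)-1|+|q_\ell(y)-1| .
\]
We display the arguments $(x,y)$ only when needed. Gaussian averages of polynomially bounded functions, such as $V$ and $\widetilde m$, are smooth in the variance $q>0$.

\subsection{One layer, and the proof of Lemma \ref{l:basic}}
Given $\mathcal F_\ell$, the pairs of coordinates of $W_\ell h_\ell(x)$ and $W_\ell h_\ell(y)$ are $n$ independent copies of a centered Gaussian pair $(z,z')$.

\begin{lemma}\label{l:step}
If $q_\ell(x),q_\ell(y)\in[\frac12,2]$, then $\delta_\ell^2\le8D_\ell$ and
\begin{align}
q_{\ell+1}(y)&=V(q_\ell(y))+\xi_\ell,\label{e:q}\\
\delta_{\ell+1}&=(\chi+O(e_\ell))\,\delta_\ell+\sqrt{D_\ell}\,\xi'_\ell,\label{e:delta}\\
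D_{\ell+1}&=\big(\widetilde m(q_\ell(y))+O(D_\ell^{1/8})+\xi''_\ell\big)D_\ell+\big(\tfrac{\nu-m}4+O(e_\ell)\big)\delta_\ell^2 .\label{e:D}
\end{align}
Here $\boldsymbol\xi_\ell=(\xi_\ell,\xi'_\ell,\xi''_\ell)$ is, given $\mathcal F_\ell$, the centered average of $n$ independent copies of
\begin{equation}\label{e:vec}
\Big(\phi(z')^2,\ \frac{\phi(z)^2-\phi(z')^2}{\sqrt{D_\ell}},\ \frac{(\phi(z)-\phi(z'))^2}{D_\ell}\Big),
\end{equation}
with $0/0=0$. Each component $\xi$ of $\boldsymbol\xi_\ell$ satisfies
\begin{equation}\label{e:mgf}
\E[e^{s\xi}\mid\mathcal F_\ell]\le e^{Cs^2/n}\quad(|s|\le cn),\qquad \E[|\xi|^p\mid\mathcal F_\ell]\le Cn^{-p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $\ell$. The first bound is the triangle inequality, and \eqref{e:q} and \eqref{e:delta} follow from the definition and smoothness of $V$. Since $\phi$ is Lipschitz, the components of \eqref{e:vec} have bounded subexponential norms. This gives \eqref{e:mgf}.

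Put $\Delta=z-z'$. By Assumption \ref{ass},
\[
\big|(\phi(z)-\phi(z'))^2-\phi'(z')^2\Delta^2\big|\le C|\Delta|^3+C\Delta^2\one\{\operatorname{dist}(z',F)\le|\Delta|\}.
\]
Bound the indicator by $(|\Delta|/\operatorname{dist}(z',F))^{1/4}$. Cauchy--Schwarz then shows that the right side has mean $O(D^{9/8})$. Next write $z'=\sqrt{q(y)}Z$ and $\Delta=aZ+bZ'$, where $a=(\delta-D)/(2\sqrt{q(y)})$ and $a^2+b^2=D$. Then
\[
\E[\phi'(z')^2\Delta^2]=\widetilde m(q(y))D+(\nu-m+O(e))a^2 .
\]
Since $a^2=(\frac14+O(e))\delta^2+O(D^{3/2})$, this proves \eqref{e:D}.
\end{proof}

Summing \eqref{e:q} over $i\le\ell<j$ gives, for the variances at $y$ and as long as they lie in $[\frac12,2]$,
\begin{equation}\label{e:sumq}
(1-\chi)\sum(q_\ell-1)=q_i-q_j+\sum\xi_\ell+O\Big(\sum(q_\ell-1)^2\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:basic}]
The Hermite expansion shows that $\kappa$ and $\psi$ are nonconstant power series with nonnegative coefficients. Indeed $\phi$ is continuous and nonconstant, so $\phi^2$ is nonconstant too. In particular $4\mu=\psi'(1)>0$. We get $1-\kappa(t)\le m(1-t)$ and $\Psi(t)\le4\mu(1-t)$, while $|\kappa|<1$ and $\Psi>0$ on $(-1,1)$. The claims on $\fR$ follow. The computation above gives $1-\kappa(t)=m(1-t)+O((1-t)^{9/8})$. Thus, as in \cite{DMP}, the successive ratios of $m^{-\ell}(1-\kappa_\ell(t))$ are positive on $(-1,1)$ and equal to $1+O(m^{\ell/8})$. The claims on $\fL$ follow.

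Next, $\nu-\chi^2=\E(Z\phi'(Z)-\chi\phi(Z))^2+\chi^2\Gamma_b$. If this vanished, $\phi$ would be a multiple of $|x|^\chi$ on each half-line. For $|\chi|<1$, such a function is Lipschitz only if it is constant. Finally, Cauchy--Schwarz and integration by parts give $\chi^2\le m\E[Z^2\phi(Z)^2]\le m(1+2\chi)$, which proves the last two claims.
\end{proof}

\subsection{The first layers}
Until Section \ref{a:ldp} we assume \eqref{e:range} and abbreviate $q_\ell(N)$ to $q_\ell$. Put $\bar\chi=\max(\sqrt m,|\chi|)$, fix $\bar\chi<\theta'<\theta<1$, and let
\[
k=\min\{L,\lfloor(\log n)^2\rfloor\}.
\]
Let $\eps\in(0,\frac14)$ be a small constant; $c_0$ is chosen after $\eps$. Set $\eps_\ell=n^{-1/4}$ for $\ell\le k$, $\eps_\ell=\eps$ for $\ell>k$, and $\eps'_\ell=\eps_\ell+\theta^{\ell/4}$. Let $\tau$ be the first $\ell$ at which one of the following fails:
\begin{equation}\label{e:tau}
|q_\ell-1|\le\eps_\ell,\qquad \sup_x|q_\ell(x)-1|\le\tfrac12,\qquad \sup_{x,y}D_\ell\le9\theta^{2\ell}.
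\end{equation}
For $\ell<\tau$ and every pair of inputs, Lemma \ref{l:step} yields
\begin{equation}\label{e:rec}
\delta_{\ell+1}=(\chi+O(\eps'_\ell))\delta_\ell+\sqrt{D_\ell}\,\xi'_\ell,\qquad
D_{\ell+1}=(m+O(\eps'_\ell)+\xi''_\ell)D_\ell+\tfrac{\nu-m}4\delta_\ell^2 .
\end{equation}
Let $\rho_\ell^2=m^\ell+\bar\chi^{2\ell}/n$. Let $\bar k=k$ if $\chi^2\le m$, and $\bar k=1$ otherwise.

\begin{lemma}\label{l:mom}
We have $\PP(\tau>L)\to1$ and $\E[(q_\ell-1)^2\one_{\tau\ge\ell}]\le C/n$ for all $\ell$. For $\ell\le k$,
\begin{equation}\label{e:mom}
\|\sqrt{D_\ell}\,\one_{\tau\ge\ell}\|_p\le C\rho_\ell|x-y|,\qquad
\|\delta_\ell\one_{\tau\ge\ell}\|_p\le C\bar k\,\bar\chi^\ell n^{-1/2}|x-y| .
\end{equation}
\end{lemma}

\begin{proof}
Call the two norms $a_\ell$ and $s_\ell$. Then $a_0\le|x-y|$, $s_0=0$, and \eqref{e:mgf} and \eqref{e:rec} give, for all $\ell$,
\begin{equation}\label{e:as}
a_{\ell+1}^2\le(m+C\eps'_\ell)a_\ell^2+Cs_\ell^2,\qquad s_{\ell+1}\le(\bar\chi+C\eps'_\ell)s_\ell+Cn^{-1/2}a_\ell .
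\end{equation}
Let $s^*=\max_{\ell\le k}\sqrt n\,\bar\chi^{-\ell}s_\ell$. As $\sum_{\ell\le k}\eps'_\ell\le C$, iteration gives
\[
a_\ell^2\le Cm^\ell a_0^2+C\bar k(s^*)^2\bar\chi^{2\ell}/n\quad(\ell\le k),\qquad
s^*\le C\sum_{\ell<k}\bar\chi^{-\ell}a_\ell\le C\bar ka_0+Ck(\bar k/n)^{1/2}s^* .
\]
So $s^*\le C\bar ka_0$ for large $n$. Since $k^3/n\to0$, \eqref{e:mom} follows.

By \eqref{e:as}, each layer multiplies $a_\ell+n^{1/4}s_\ell$ by at most $\bar\chi+C\eps'_\ell$. For small $\eps$ we obtain $a_\ell\le C\theta'^\ell|x-y|$ for all $\ell$. By Kolmogorov's criterion, the probability that $\tau=\ell$ and the third condition in \eqref{e:tau} fails is at most $C(\theta'/\theta)^\ell$.

For small $\eps$ we have $|V(q)-1|\le\theta|q-1|$ when $|q-1|\le\eps$. With \eqref{e:q} and \eqref{e:mgf}, this gives the bound on $\E[(q_\ell-1)^2\one_{\tau\ge\ell}]$. It also shows that the first condition fails at $\tau=\ell$ with probability at most $2e^{-cn\eps_\ell^2}$. The sum of these probabilities over $\ell\le L$ tends to zero if $c_0$ is small.

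For large $\ell$, the second condition follows from the other two. It remains to show that $\PP(\tau=\ell)\to0$ for fixed $\ell$. By induction and the conditional law of large numbers,
\begin{equation}\label{e:lln}
\ip{h_\ell(x)}{h_\ell(y)}\to\kappa_\ell(\ip xy)\quad\text{in probability}.
\end{equation}
On $\{\tau\ge\ell\}$ the convergence is uniform, by the H\"older bound. As $2(1-\kappa_\ell)\le4m^\ell<9\theta^{2\ell}$, the claim follows.
\end{proof}

In the radial phase put $R_{n,\ell}(x)=\sqrt n\,\chi^{-\ell}\delta_\ell(x,N)$ and $R_n=R_{n,k}$.

\begin{lemma}\label{l:first}
If $\chi^2\le m$, then $m^{-k}D_k\to2\fL(\ip xy)$ in probability. If $\chi^2>m$, then $R_n\Rightarrow R$, and $\|R_n-R_{n,j}\|\to0$ in probability as $n\to\infty$ and then $j\to\infty$. In this case
\begin{equation}\label{e:Dk}
D_k=2m^k\fL(\ip xy)+\gamma^2\frac{\chi^{2k}}n(R_n(x)-R_n(y))^2+o_{\PP}(\rho_k^2).
\end{equation}
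\end{lemma}

\begin{proof}
We work on $\{\tau>k\}$. For fixed $j$, \eqref{e:rec} gives
\begin{equation}\label{e:duh}
D_k=m^{k-j}D_j+\frac{\nu-m}4\sum_{\ell=j}^{k-1}m^{k-1-\ell}\delta_\ell^2+\text{error}.
\end{equation}
By \eqref{e:mom}, the $L^1$ norm of the error is at most $C\sum_{\ell=j}^{k-1}m^{k-\ell}\eps'_\ell\rho_\ell^2\le\rho_k^2(C\theta^{j/4}+o(1))$. By \eqref{e:lln}, $m^{-j}D_j\to2\fL(\ip xy)$ as $n\to\infty$ and then $j\to\infty$. If $\chi^2\le m$, the sum in \eqref{e:duh} has mean $O(k^3m^k/n)$, and the first claim follows.

Let $\chi^2>m$. By \eqref{e:rec} and \eqref{e:mom}, the $L^2$ norm of $R_{n,\ell+1}(x)-R_{n,\ell}(x)$ is at most $C\eps'_\ell+C\rho_\ell\chi^{-\ell}$. Hence
\begin{equation}\label{e:cauchy}
\lim_{j\to\infty}\limsup_{n\to\infty}\max_{j\le\ell\le k}\|(R_{n,\ell}(x)-R_n(x))\one_{\tau>k}\|_2=0 .
\end{equation}
Apply the conditional Lyapunov central limit theorem successively in the layers $\ell<j$, using \eqref{e:lln}. The fields $\sqrt n(q_{\ell+1}(x)-V(q_\ell(x)))$ converge jointly, in finite-dimensional distributions, to independent centered Gaussian fields $\Xi_\ell$ with covariance $\psi(\kappa_\ell(\ip xy))-\psi(0)$. Linearizing $V$ at $1$, we see that $R_{n,j}$ converges in the same sense to
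\[
\sum_{\ell<j}\chi^{-\ell-1}(\Xi_\ell-\Xi_\ell(N)).
\]
As $j\to\infty$, this field converges to one with the law of $R$. Now \eqref{e:cauchy}, together with the uniform H\"older bounds given by \eqref{e:mom}, proves both claims on $R_n$. Finally, \eqref{e:cauchy} allows us to replace $\delta_\ell$ by $\chi^\ell n^{-1/2}(R_n(x)-R_n(y))$ in \eqref{e:duh}. Since $\sum_{i\ge1}m^{i-1}\chi^{-2i}=(\chi^2-m)^{-1}$, we obtain \eqref{e:Dk}.
\end{proof}

\subsection{The remaining layers}
Define $\Phi_\ell:\R^{n+1}\to\R^n$ by $(\Phi_\ell g)_i=\phi'((W_\ell h_\ell(N))_i)\,g_i$, with $\phi'=0$ on $F$. The gradients of the output along the trajectory of $N$ are
\[
g_L=w,\qquad g_\ell=n^{-1/2}W_\ell^{T}u_\ell,\qquad\text{where }u_\ell=\Phi_\ell g_{\ell+1}.
\]
For $\ell\ge1$ let $\hat h_\ell=h_\ell(N)/\sqrt{q_\ell}$. Let $O_\ell$ be an isometry of $\R^n$ onto $\hat h_\ell^\perp$, chosen as a measurable function of $\hat h_\ell$. The direction of a zero vector is taken to be a fixed unit vector. Put
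\[
\zeta_\ell=W_\ell\hat h_\ell,\quad\widetilde W_\ell=W_\ell O_\ell\quad(1\le\ell<L),\qquad \alpha_L=\ip w{\hat h_L},\quad\widetilde W_L=O_L^Tw .
\]
By rotation invariance, these arrays and $W_0$ are independent and standard Gaussian. The $\sigma$-field $\mathcal G=\sigma(W_0,\zeta_1,\dots,\zeta_{L-1},\alpha_L)$ determines all the $h_\ell(N)$, $O_\ell$ and $\Phi_\ell$. Let $\mathcal H_\ell$ be generated by $\mathcal G$ and the $\widetilde W_j$ with $j\ne\ell$. It contains $\mathcal F_\ell$ and determines $u_\ell$. Therefore
\[
\zeta'_\ell=\widetilde W_\ell^Tu_\ell/|u_\ell|\quad(\ell<L),\qquad \zeta'_L=\widetilde W_L
\]
defines a standard Gaussian vector independent of $\mathcal H_\ell$. As $\mathcal H_\ell$ determines $\zeta'_j$ for $j>\ell$, the $\zeta'_\ell$ are independent of each other and of $\mathcal G$.

Set $b_\ell=|\zeta'_\ell|/\sqrt n$ and $\omega_\ell=O_\ell\zeta'_\ell/|\zeta'_\ell|$. Given $\mathcal H_\ell$ and $b_\ell$, the vector $\omega_\ell$ is uniform on the unit sphere of $\hat h_\ell^\perp$. We have
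\[
g_\ell=\alpha_\ell\hat h_\ell+\beta_\ell\omega_\ell,
\]
where $\beta_L=\sqrt n\,b_L$ and, for $\ell<L$, $\alpha_\ell=n^{-1/2}\ip{\zeta_\ell}{u_\ell}$ and $\beta_\ell=b_\ell|u_\ell|$. This gives the exact recursion
\begin{equation}\label{e:back}
\alpha_\ell=X_\ell\alpha_{\ell+1}+Y_\ell\beta_{\ell+1},\qquad
\beta_\ell^2=b_\ell^2\big(P_\ell\alpha_{\ell+1}^2+2Q_\ell\alpha_{\ell+1}\beta_{\ell+1}+M_\ell\beta_{\ell+1}^2\big),
\end{equation}
with coefficients
\begin{gather*}
X_\ell=n^{-1/2}\ip{\Phi_\ell^T\zeta_\ell}{\hat h_{\ell+1}},\qquad Y_\ell=n^{-1/2}\ip{\Phi_\ell^T\zeta_\ell}{\omega_{\ell+1}},\\
P_\ell=|\Phi_\ell\hat h_{\ell+1}|^2,\qquad Q_\ell=\ip{\Phi_\ell\hat h_{\ell+1}}{\Phi_\ell\omega_{\ell+1}},\qquad M_\ell=|\Phi_\ell\omega_{\ell+1}|^2 .
\end{gather*}
Put also $H_\ell=|\Phi_\ell^T\zeta_\ell|^2/n$ and $r_\ell=\alpha_\ell/\beta_\ell$. Given $\mathcal G$, the $Y_\ell$ are independent, and $Y_\ell$ is $(H_\ell-X_\ell^2)^{1/2}$ times a coordinate of a uniform unit vector in $\R^n$. Define
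\[
\eta_\ell=\big|(b_\ell,X_\ell,Y_\ell,P_\ell,Q_\ell,M_\ell,H_\ell)-(1,\chi,0,\mu,0,m,\nu)\big| .
\]
Fix a small constant $\eta>0$, before choosing $\eps$, and let
\[
\mathcal E=\{\tau>L,\ |r_L|\le1,\ \eta_\ell\le\eta\text{ for }k\le\ell<L\}.
\]

\begin{lemma}\label{l:back}
We have $\PP(\mathcal E)\to1$, $\E r_L^2\le C/n$ and $\E[\eta_\ell^2\one_{\mathcal E}]\le C/n$. On $\mathcal E$, for $k\le\ell<L$, we have $|r_\ell|\le C$, $\beta_\ell\asymp\beta_{\ell+1}\asymp|g_{\ell+1}|$, $H_\ell-X_\ell^2\asymp1$, and
\begin{equation}\label{e:r}
r_\ell=f(r_{\ell+1})+O(\eta_\ell),\qquad f(r)=\frac{\chi r}{\sqrt{m+\mu r^2}} .
\end{equation}
If $\chi^2\le m$, then $kr_k\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\bar M_\ell=n^{-1}\operatorname{tr}\Phi_\ell^T\Phi_\ell$. Given $\mathcal F_\ell$, on $\{\tau>\ell\}$, each of $\sqrt{q_{\ell+1}}X_\ell$, $q_{\ell+1}P_\ell$, $H_\ell$ and $\bar M_\ell$ is an average of $n$ independent variables with bounded subexponential norms. Their conditional means are $\chi$, $\mu$, $\nu$ and $m$, up to $O(|q_\ell-1|)$.

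Given $\mathcal G$, the variables $Y_\ell$, $Q_\ell$ and $M_\ell$ are Lipschitz functions of $\omega_{\ell+1}$, with constants $\sqrt{H_\ell}$, $C$ and $C$. Their means are $0$, $0$ and $\bar M_\ell-P_\ell/n$. Bernstein's inequality and concentration on the sphere now give $\PP(\eta_\ell>\eta,\tau>L)\le Ce^{-cn}$ if $\eps$ is small. With Lemma \ref{l:mom}, they also give the bound on $\E[\eta_\ell^2\one_{\mathcal E}]$. As $\E r_L^2=1/(n-2)$, a union bound yields $\PP(\mathcal E)\to1$ for small $c_0$.

The statements on $\mathcal E$ follow from \eqref{e:back}, because $m$, $\mu$ and $\nu-\chi^2$ are positive. If $\chi^2\le m$, then $f$ is $1$-Lipschitz and $f(r)^{-2}\ge r^{-2}+\mu/m$. Its $j$-th iterate is thus bounded by $\min(|r|,C/\sqrt j)$. Iterating \eqref{e:r} over $j=\min(k^4,L-k)$ layers gives $r_k=O_\PP(k^{-2}+k^4n^{-1/2})$.
\end{proof}

Let $\Delta_\ell(x)=h_\ell(x)-h_\ell(N)$ and $S_\ell(x)=\ip{g_\ell}{\Delta_\ell(x)}$, so that $S_L=U_n$.

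\begin{lemma}\label{l:lin}
With probability tending to one, $\|U_n-S_k\|\le n^{-1}\|S_k\|$.
\end{lemma}

\begin{proof}
We may assume $k<L$, so that $k=\lfloor(\log n)^2\rfloor$. If $\omega$ is a coordinate of a uniform unit vector in $\R^n$ and $t\le\frac14$, then
\begin{equation}\label{e:anti}
\PP\big(|a+b\omega|<t(|a|+|b|)\big)\le Ct\sqrt n\qquad(a,b\in\R).
\end{equation}
Indeed, the event is empty if $|a|>2|b|$ or $b=0$. Otherwise it confines $\omega$, whose density is at most $C\sqrt n$, to an interval of length $6t$.

Let $t_\ell=(n\ell)^{-2}$, and let $x_\ell$ be an $\mathcal F_\ell$-measurable maximizer of $|\Delta_\ell|$. Apply \eqref{e:anti} to $\alpha_\ell$ in \eqref{e:back}, conditionally on $\mathcal H_{\ell+1}$ and $b_{\ell+1}$. Apply it also to $S_\ell(x_\ell)$, conditionally on $\mathcal H_\ell$ and $b_\ell$. Since $\sum_\ell t_\ell\sqrt n\to0$, with probability tending to one we have, for all $k\le\ell<L$,
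\[
|\alpha_\ell|\ge ct_\ell\beta_{\ell+1},\qquad
|S_\ell(x_\ell)|\ge t_\ell\big(|\alpha_\ell|\,|\ip{\hat h_\ell}{\Delta_\ell(x_\ell)}|+\beta_\ell|O_\ell^T\Delta_\ell(x_\ell)|\big).
\]
By Lemma \ref{l:back}, these inequalities imply
\begin{equation}\label{e:low}
\|S_\ell\|\ge ct_\ell^2\,|g_{\ell+1}|\,\|\Delta_\ell\| .
\end{equation}

With probability $1-O(Le^{-cn})$, every $W_\ell$ has operator norm at most $3\sqrt n$. Then $|W_\ell\Delta_\ell(x)|\le9\sqrt n\,\theta^\ell$ on $\mathcal E$. The probability that $\tau>L$ and that, for some $k\le\ell<L$, a coordinate of $W_\ell h_\ell(N)$ lies within this distance of $F$ is at most $Cn^{3/2}\theta^k\to0$. Outside these exceptional events, Taylor's formula gives
\[
\|\Delta_{\ell+1}-n^{-1/2}\Phi_\ell^TW_\ell\Delta_\ell\|\le Cn^{-1/2}\|W_\ell\Delta_\ell\|^2\le C\sqrt n\,\theta^\ell\|\Delta_\ell\| .
\]
Take the inner product with $g_{\ell+1}$ and use \eqref{e:low}. We obtain
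\[
\|S_{\ell+1}-S_\ell\|\le C\sqrt n\,(n\ell)^4\theta^\ell\,\|S_\ell\| .
\]
The sum of these coefficients over $\ell\ge k$ is $o(1/n)$, which proves the lemma.
\end{proof}

It is therefore enough to study $S_k$. With $B_n=\beta_k/(\sqrt n\,b_k)$, we have
\begin{equation}\label{e:Sk}
S_k=\alpha_k\ip{\hat h_k}{\Delta_k}+B_n\ip{\zeta'_k}{O_k^T\Delta_k},\qquad
\ip{\hat h_k}{\Delta_k(x)}=\frac{\delta_k(x,N)-D_k(x,N)}{2\sqrt{q_k}} .
\end{equation}
Everything on the right except $\zeta'_k$ is $\mathcal H_k$-measurable. If $k=L$, then $B_n=1$. The amplitudes $A_n$ defined below are set equal to $1$ on the events, of vanishing probability, where they would be zero.

\subsection{Proof of Theorem \ref{t:ang}}
Put $A_n=m^{k/2}B_n$. By \eqref{e:mom} and Kolmogorov's criterion,
\begin{equation}\label{e:small}
m^{-k/2}\|\ip{\hat h_k}{\Delta_k}\|=O_\PP(kn^{-1/2}+m^{k/2}).
\end{equation}
If $k=L$, then $\alpha_k/B_n=O_\PP(1)$. If $k<L$, then $\sqrt n\,m^{k/2}\to0$, and $\alpha_k/B_n=\sqrt n\,b_kr_k=o_\PP(\sqrt n/k)$ by Lemma \ref{l:back}. In both cases the first term of $S_k/A_n$ in \eqref{e:Sk} tends to zero uniformly, in probability.

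The second term is $m^{-k/2}\ip{\zeta'_k}{O_k^T\Delta_k}$. It is tight by \eqref{e:mom}. Given $\mathcal H_k$, it is a centered Gaussian field vanishing at $N$. By Lemma \ref{l:first} and \eqref{e:small}, the conditional variances of its increments converge in probability to $2\fL(\ip xy)$. So it converges weakly to $G$, also conditionally on events in $\mathcal H_k$ with probabilities bounded below. Since $A_n$ is $\mathcal H_k$-measurable, Lemma \ref{l:lin} completes the proof.\qed

\subsection{Proof of Theorem \ref{t:rad}}
(i) Here $L=O(\log n)$, so $k=L$ and $\rho_k^2=O(m^L)$. The fields $m^{-L/2}U_n$ are tight by \eqref{e:mom}. Given $\mathcal F_L$ they are Gaussian, and by \eqref{e:Dk} the variances of their increments are
\[
2\fL(\ip xy)+\gamma^2\lambda_n^2(R_n(x)-R_n(y))^2+o_\PP(1).
\]
As $R_n\Rightarrow R$, the finite-dimensional characteristic functions converge to those of $G+\gamma\lambda ZR$.

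(ii) Put $\varrho=\chi^k/\sqrt n$. Whether or not $k=L$, we have $m^{k/2}=o(\varrho)$ and $\varrho\to0$. By \eqref{e:mom} and \eqref{e:Sk},
\[
\varrho^{-1}\ip{\hat h_k}{\Delta_k}=R_n/2+o_\PP(1)\quad\text{uniformly}.
\]
Let $J_n=\varrho^{-1}O_k^T\Delta_k$. The number $\gamma_0^2=\gamma^2-\frac14=(\nu-\chi^2)/(4(\chi^2-m))$ is positive. By \eqref{e:Dk} and polarization,
\[
\ip{J_n(x)}{J_n(y)}=\gamma_0^2R_n(x)R_n(y)+o_\PP(1).
\]
Fix $x_0\perp N$, so that $R(x_0)\ne0$ almost surely. Let $f_n$ be the direction of $R_n(x_0)J_n(x_0)$. The last display gives $|J_n(x)-\gamma_0R_n(x)f_n|\to0$ in probability for each $x$.

The variable $\bar Z_n=\ip{\zeta'_k}{f_n}$ is standard normal and independent of $\mathcal H_k$. We get $\ip{\zeta'_k}{J_n}=\gamma_0\bar Z_nR_n+o_\PP(1)$, first pointwise and then uniformly by tightness. Hence
\[
\|S_k-A_nR_n\|=\varrho\,(|\alpha_k|+B_n)\,o_\PP(1),\qquad\text{where }A_n=\varrho\,(\alpha_k/2+\gamma_0B_n\bar Z_n).
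\]
Now $\sup_{s\in\R}\PP(|s+Z|\le t(1+|s|))\to0$ as $t\to0$. Conditioning on $\mathcal H_k$ shows that $\varrho(|\alpha_k|+B_n)/|A_n|$ is tight. With Lemma \ref{l:lin}, we conclude that $\|U_n/A_n-R_n\|\to0$ in probability.

Lemma \ref{l:first} now gives $U_n/A_n\Rightarrow R$ and \eqref{e:early}. The laws of $U_n$ and $R$ are symmetric, so the convergence of $U_n/\|U_n\|$ may be tested on even functions. For these the sign of $A_n$ is irrelevant.\qed

\subsection{Proof of Theorem \ref{t:clt}}
We pass to subsequences freely.

\medskip\noindent\emph{The radial phase.}
Theorem \ref{t:rad}(i) settles the case $\lambda_n\to\lambda<\infty$. Suppose $\lambda_n\to\infty$, and consider the pair $(x,N)$ with $x\perp N$. By Lemma \ref{l:first}, $\delta_k^2/m^k\to\infty$ and $D_k/\delta_k^2\to\gamma^2$ in probability. Put $K=2\gamma^2$, so that $mK+(\nu-m)/4<\chi^2K$.

With probability tending to one, $\tau>L$ and $|\boldsymbol\xi_\ell|\le\eps$ for all $\ell<L$. If $\eps$ is small, \eqref{e:rec} then shows by induction that $D_\ell\le K\delta_\ell^2$ and $\delta_{\ell+1}^2\ge m\delta_\ell^2$ for $k\le\ell<L$. Thus $m^{-L}D_L\ge m^{-L}\delta_L^2/8\to\infty$ in probability, and $m^{-L/2}U_n(x)$ is not tight.

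\medskip\noindent\emph{Reduction to the amplitude when $\chi^2\le m$.}
By Theorem \ref{t:ang}, each subsequential limit of $(m^{-L/2}A_n,U_n/A_n)$ in $[0,\infty]\times C(\Sd)$ is a pair $(A,G)$ with independent components. If $AG(x)$ and $G(x)$ have the same law for some $x\perp N$, then $\E A^2=\E A^4=1$, so $A=1$. Hence $m^{-L/2}U_n\Rightarrow G$ if and only if $\log(m^{-L}A_n^2)\to0$ in probability.

We work on $\mathcal E$, and sums run over $k\le\ell<L$ unless stated otherwise. By \eqref{e:back},
\begin{equation}\label{e:amp}
\log\frac{A_n^2}{m^L}=\sum\log b_{\ell+1}^2+\sum\log\frac{M_\ell}m+\sum\Lambda_\ell,\qquad
\Lambda_\ell=\log\Big(1+\frac{2Q_\ell r_{\ell+1}+P_\ell r_{\ell+1}^2}{M_\ell}\Big).
\end{equation}
By Lemma \ref{l:back},
\begin{equation}\label{e:Lambda}
cr_{\ell+1}^2-C\eta_\ell^2\le\Lambda_\ell\le C(r_{\ell+1}^2+\eta_\ell^2),\qquad\sum\eta_\ell^2=O_\PP(L/n).
\end{equation}

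We claim that the first two sums in \eqref{e:amp} are $O_\PP(\sqrt{L/n}+L/n)$. The terms of the first are independent, with mean and variance $O(1/n)$. For the second, write
\[
m\log\frac{M_\ell}m=(M_\ell-\E[M_\ell\mid\mathcal G])+(\bar M_\ell-\widetilde m(q_\ell))+\widetilde m'(1)(q_\ell-1)+O\big(\eta_\ell^2+(q_\ell-1)^2+n^{-1}\big).
\]
Each of the first two brackets is an orthogonal sequence with variances $O(1/n)$. The remaining terms are controlled by \eqref{e:sumq} and Lemma \ref{l:mom}. This proves the claim.

\medskip\noindent\emph{The angular phase.}
The map $f$ in \eqref{e:r} is a strict contraction, so $\E[r_\ell^2\one_{\mathcal E}]\le C/n$ and $\E[|\Lambda_\ell|\one_{\mathcal E}]\le C/n$. If $L/n\to0$, then \eqref{e:amp} tends to zero.

Suppose $L\ge t_0n$ with $t_0>0$. Take $t<t_0$ small and $j=\lfloor tn\rfloor$. Write \eqref{e:amp} as
\[
\Sigma+\Sigma'+\sum_{\ell=k}^{k+j-1}\Lambda_\ell,\qquad\text{where }\Sigma=\sum_{\ell=k+1}^{k+j}\log b_\ell^2 .
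\]
The remainder $\Sigma'$ (taken to be zero where undefined) depends only on $\mathcal G$, the directions of the $\zeta'_\ell$, and the $b_\ell$ with $\ell>k+j$. It is thus independent of $\Sigma$, which converges in law to a normal variable of variance $2t$. The last sum has $L^1$ norm at most $Ct$ on $\mathcal E$. Therefore, for small $t$,
\[
\limsup_n\PP\big(|\log(m^{-L}A_n^2)|\le t^{3/4}\big)\le Ct^{1/4}<1 .
\]

\medskip\noindent\emph{The borderline case.}
Now $\chi=\sqrt m$, and expanding \eqref{e:back} gives
\begin{equation}\label{e:walk}
r_\ell-r_{\ell+1}=Y_\ell/\sqrt m+O\big(\eta_\ell|r_{\ell+1}|+\eta_\ell^2+|r_{\ell+1}|^3\big).
\end{equation}
By Kolmogorov's maximal inequality given $\mathcal G$, the partial sums of $j$ consecutive $Y_\ell$ have maximum $O_\PP(\sqrt{j/n})$.

Suppose $L=o(\sqrt n)$, and run \eqref{e:walk} downwards from $r_L=O_\PP(n^{-1/2})$. Until $|r_\ell|$ exceeds $n^{-1/4}$, both the partial sums of $Y_\ell$ and the accumulated errors are $o_\PP(n^{-1/4})$. So $\max|r_\ell|\le n^{-1/4}$ with probability tending to one. By \eqref{e:Lambda}, \eqref{e:amp} tends to zero.

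Suppose $L\ge t_0\sqrt n$, and let $j=\lfloor t_0\sqrt n/2\rfloor$. We claim that there is $s>0$ such that, for large $n$ and every block $\mathcal I=\{i,\dots,i+j-1\}\subset[k,L)$,
\begin{equation}\label{e:block}
\PP\Big(\mathcal E,\ \sum_{\ell\in\mathcal I}r_{\ell+1}^2>s^2\Big)\ge\frac12 .
\end{equation}
Choose $K$ so that, with probability at least $3/4$, $\mathcal E$ holds, $\sum_{\mathcal I}\eta_\ell^2\le K^2n^{-1/2}$, and the partial sums of $Y_\ell$ in $\mathcal I$ are bounded by $Kn^{-1/4}$. Constants may now depend on $K$ and $t_0$.

Assume that in addition $\sum_{\mathcal I}r_{\ell+1}^2\le s^2$, and let $r^*=\max_{\mathcal I}|r_{\ell+1}|$. The errors in \eqref{e:walk} add up over $\mathcal I$ to at most $C(sn^{-1/4}+n^{-1/2}+s^2r^*)$. Since $\min_{\mathcal I}|r_{\ell+1}|\le s/\sqrt j$, we get $r^*\le Cn^{-1/4}$ for small $s$. The total error is then at most $Csn^{-1/4}$ for large $n$. Multiply \eqref{e:walk} by $\sin(\pi(\ell-i)/j)$ and sum over $\mathcal I$. By summation by parts and Cauchy--Schwarz, the left side is at most $\pi s/\sqrt j$ in modulus. Hence
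\[
\Big|\sum_{\ell\in\mathcal I}\sin(\pi(\ell-i)/j)\,Y_\ell\Big|\le Csn^{-1/4}.
\]
Given $\mathcal G$, and when $H_\ell-X_\ell^2\asymp1$ on $\mathcal I$, this sum has independent terms and variance of order $n^{-1/2}$. By the Berry--Esseen theorem, the inequality has probability at most $Cs+o(1)$. This is less than $1/4$ for small $s$, which proves \eqref{e:block}.

There are at least $cL/\sqrt n$ disjoint blocks. By \eqref{e:block}, with probability at least $1/3$ the event there occurs for at least a quarter of them. Then $\sum r_{\ell+1}^2\ge cL/\sqrt n$. All other contributions to \eqref{e:amp} and \eqref{e:Lambda} are $O_\PP(\sqrt{L/n}+L/n)=o_\PP(L/\sqrt n)$. So \eqref{e:amp} does not tend to zero in probability.\qed

\subsection{Proof of Theorem \ref{t:ldp}}\label{a:ldp}
Both directions rest on a deterministic lemma. Fix $x\ne y$. For a constant $C_1$ chosen below, put
\[
p_\ell=\min\Big\{1,\Big(\frac{D_\ell}{C_1m^\ell D_0}\Big)^{1/2}\Big\},\qquad
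\Pi_{i,\ell}=\prod_{i\le j<\ell}\frac{\widetilde m(q_j(y))+\xi''_j}{m}.
\]
Say that the noise is \emph{$u$-small} if, for every $\ell<L$,
\[
|\boldsymbol\xi_\ell|\le u\qquad\text{and}\qquad\Big|\sum_{i\le\ell}(\xi_i,\,p_i\xi'_i,\,\xi''_i)\Big|\le u\sqrt L .
\]

\begin{lemma}\label{l:det}
There is $C_1\ge1$ with the following property. If $L$ is large, $u^2n_L^*\le1/C_1$ and the noise is $u$-small, then for $i\le\ell\le L$
\begin{equation}\label{e:apriori}
e_\ell\le Cu,\qquad|\log\Pi_{i,\ell}|\le Cu\sqrt L,\qquad D_\ell\le C_1m^\ell D_0,\qquad\sum_{j<\ell}m^{-j}\delta_j^2\le Cu^2n_L^* .
\end{equation}
Moreover, as $\ell,L\to\infty$,
\begin{equation}\label{e:formula}
m^{-\ell}D_\ell=2\fL(\ip xy)\,\Pi_{0,\ell}+\frac{\nu-m}{4m}\sum_{i<\ell}\Pi_{i+1,\ell}\,m^{-i}\delta_i^2+o(1).
\end{equation}
The estimates are uniform in $x,y$. Those at layer $\ell$ use only the noise of the earlier layers.
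\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $C_1$. Note that $u\to0$ and $u^2L\le1$. Since $|\chi|<1$, induction in \eqref{e:q} and \eqref{e:delta} gives $e_\ell\le Cu$. The bound on $\Pi_{i,\ell}$ then follows from \eqref{e:sumq} by expanding the logarithms. For fixed $i$, continuity of the conditional means gives $D_i=2(1-\kappa_i(\ip xy))+o(1)$ uniformly.

Suppose $D_i\le C_1m^iD_0$ for $i<\ell$. Choose a fixed $j$ with $C_1m^j\le1$. Splitting the sum at $j$ shows that $\sum_{i<\ell}D_i^{1/8}\le C$ for large $L$. From \eqref{e:delta} we get, for $i\le\ell$,
\begin{equation}\label{e:deltabound}
|\delta_i|\le C\sqrt{C_1D_0}\;u\times
\begin{cases}m^{i/2}&\text{if }\chi^2<m,\\ \sqrt L\,m^{i/2}&\text{if }\chi^2=m,\\ \chi^i&\text{if }\chi^2>m.\end{cases}
\end{equation}
The first and third cases are geometric sums; in the third we use $uL\to0$. In the second we apply Gronwall's inequality, with $uL\le1$, to
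\[
m^{-i/2}\delta_i=\sqrt{C_1D_0/m}\sum_{j<i}p_j\xi'_j+O\Big(u\sum_{j<i}m^{-j/2}|\delta_j|\Big).
\]
In all cases $\sum_{i<\ell}m^{-i}\delta_i^2\le CC_1u^2n_L^*D_0\le CD_0$. Iterating \eqref{e:D} now gives $D_\ell\le Cm^\ell D_0$. Taking $C_1$ larger than this last constant closes the induction and proves \eqref{e:apriori}.

Finally, iterate \eqref{e:D} from a fixed layer $j$, treating the terms $O(D_i^{9/8})$ and $O(e_i\delta_i^2)$ as errors. They contribute $O(m^{j/8})+o(1)$ to $m^{-\ell}D_\ell$. Also $\Pi_{0,j}\to1$, and $\delta_i\to0$ for $i<j$. Letting $j\to\infty$ gives \eqref{e:formula}.
\end{proof}

\noindent\emph{Sufficiency.}
Choose $u$ with $u^2n_L^*\to0$ and $nu^2/v_L\to\infty$. Apply \eqref{e:mgf} and Chernoff's bound to the noise, stopped when a variance leaves $[\frac12,2]$. If the stopped noise is $u$-small, then no stopping occurs, by \eqref{e:apriori}. So for each pair the noise is $u$-small with probability at least $1-CLe^{-cnu^2}$.

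If all the $W_\ell$ have operator norm at most $3\sqrt n$, then $\bar h=m^{-L/2}h_L$ is $C_2^L$-Lipschitz for a constant $C_2>1$. Take a $C_2^{-2L}$-net of $\Sd$ with at most $e^{CL}$ points. Let $\mathcal B_n\in\mathcal F_L$ be the event that the operator norm bounds hold and that the noise is $u$-small for all pairs in the net. Then $\PP(\mathcal B_n^c)\le e^{CL-cnu^2}$, so $v_L^{-1}\log\PP(\mathcal B_n^c)\to-\infty$.

On $\mathcal B_n$, use Lemma \ref{l:det} on the net and the Lipschitz bound below its mesh. This gives, uniformly in $x,y$ and in the hidden weights,
\[
|\bar h(x)-\bar h(y)|\le C|x-y|^{1/2},\qquad|\bar h(x)-\bar h(y)|^2=2\fL(\ip xy)+o(1).
\]
Thus, for every sequence of hidden weights in $\mathcal B_n$, the conditional law of $\sqrt{v_L}\,U_n$ is centered Gaussian and converges weakly to that of $G$. By Chevet's theorem, the conditional laws of $U_n$ satisfy the required LDP. For a given closed or open set, apply this to hidden weights that maximize or minimize its conditional probability, up to a factor $2$ or a superexponentially small error. Integrating over $\mathcal B_n$ gives the LDP for $U_n$.

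\medskip\noindent\emph{Necessity.}
Suppose $n\le Cv_Ln_L^*$ along a subsequence. Take $y=N$ and $x\perp N$, and put $s^2=2\fL(0)>0$. We show that, along a further subsequence,
\begin{equation}\label{e:goal}
\PP(m^{-L}D_L\ge s^2+c)\ge e^{-Cv_L}.
\end{equation}
Given $\mathcal F_L$, $U_n(x)$ is centered normal with variance $D_L$. So \eqref{e:goal} implies, for $a>0$,
\[
\liminf v_L^{-1}\log\PP(U_n(x)\ge a)\ge-C-\frac{a^2}{2(s^2+c)} .
\]
For large $a$ this contradicts the upper bound $-a^2/(2s^2)$ given by the LDP.

\emph{Case 1: $nL\le v_L$.}
Let $\mathcal K$ be a compact neighbourhood of $\left(\begin{smallmatrix}1&\kappa(0)\\\kappa(0)&1\end{smallmatrix}\right)$ among the positive definite matrices, chosen to contain the Gram matrix of $h_0(x),h_0(N)$. Suppose the Gram matrix at layer $\ell$ lies in $\mathcal K$. The law of $n$ independent standard normal pairs has relative entropy at most $Cn$ with respect to the conditional law of the $n$ pairs $(z,z')$. Under the former law, the next Gram matrix lies in $\mathcal K$ with probability at least $1/2$ for large $n$. By the entropy inequality, it does so with true conditional probability at least $e^{-Cn}$. Hence $\PP(D_L\ge c)\ge e^{-CnL}$, which gives \eqref{e:goal}.

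\emph{Case 2: $nL>v_L$.}
Put $\epsilon=(L^2n_L^*)^{-1/2}$. Since $m<1$ and $|\chi|<1$, we have $n\epsilon^2\to\infty$. Fix $t>0$ small and $j$ large. Define targets $\mathbf a_\ell\in\R^3$, equal to zero except that
\[
\begin{array}{lll}
\mathbf a_\ell=(0,0,t/L)&\text{for }j\le\ell<L,&\text{if }\chi^2<m,\\[2pt]
\mathbf a_\ell=(0,tL^{-3/2},0)&\text{for }j\le\ell<L,&\text{if }\chi^2=m,\\[2pt]
\mathbf a_\ell=(0,t(n_L^*)^{-1/2},0)&\text{for }\ell=j,&\text{if }\chi^2>m.
\end{array}
\]
In each case $\sum|\mathbf a_\ell|^2\le t^2/n_L^*$. Let $\mathcal A$ be the event that $|\boldsymbol\xi_\ell-\mathbf a_\ell|\le\epsilon$ for all $\ell<L$. On $\mathcal A$ the noise is $u$-small with $u=2t(n_L^*)^{-1/2}$, so Lemma \ref{l:det} applies. We check that, on $\mathcal A$,
\begin{equation}\label{e:gain}
m^{-\ell}D_\ell\ge s^2/2\quad(j\le\ell\le L),\qquad m^{-L}D_L\ge s^2+c .
\end{equation}

If $\chi^2<m$, then $|q_\ell(N)-1|\le C\epsilon$ and $L\epsilon\to0$. Hence $\Pi_{0,\ell}\ge1-o(1)$ and $\Pi_{0,L}\to e^{t/m}$. The sum in \eqref{e:formula} is $O(t^2)$, so \eqref{e:gain} holds for small $t$.

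If $\chi^2\ge m$, then $\Pi_{i,\ell}\to1$ uniformly and $\nu>m$. This gives the first part of \eqref{e:gain}. Now iterate \eqref{e:delta}, recalling that $\chi>0$ and $uL\le1$. In the borderline case we get
\[
m^{-\ell/2}\delta_\ell\ge ct(\ell-j)L^{-3/2}-CL\epsilon\ge c'L^{-1/2}\qquad(\ell\ge L/2).
\]
In the radial phase we get $\delta_{L-1}\ge\chi^{L}(ct(n_L^*)^{-1/2}-C\epsilon)\ge c'm^{L/2}$. In both cases the sum in \eqref{e:formula} at $\ell=L$ is bounded away from zero, and \eqref{e:gain} follows.

It remains to bound $\PP(\mathcal A)$ from below. Suppose that the constraints hold before layer $\ell$. We claim that
\begin{equation}\label{e:tilt}
\PP(|\boldsymbol\xi_\ell-\mathbf a_\ell|\le\epsilon\mid\mathcal F_\ell)\ge\tfrac12\exp\big(-Cn|\mathbf a_\ell|(|\mathbf a_\ell|+\epsilon)\big).
\end{equation}
If $\mathbf a_\ell=0$, this is Chebyshev's inequality. If $\mathbf a_\ell\neq0$, then $e_\ell$, $D_\ell$ and $\delta_\ell^2/D_\ell$ are as small as we wish for large $j$ and $L$, by \eqref{e:apriori}, \eqref{e:deltabound} and \eqref{e:gain}. In the representation used to prove Lemma \ref{l:step}, the vector \eqref{e:vec} is then close in $L^2$ to
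\[
\big(\phi(Z)^2,\ 2\phi(Z)\phi'(Z)Z',\ \phi'(Z)^2Z'^2\big).
\]
This vector has nonsingular covariance: a constant linear combination must have vanishing coefficients of $Z'^2$ and $Z'$, and $\phi^2$ is nonconstant. Since \eqref{e:vec} is uniformly subexponential, an exponential tilt with parameter of size at most $C|\mathbf a_\ell|$ shifts its mean by exactly $\mathbf a_\ell$. Under the tilt, the event in \eqref{e:tilt} has probability at least $1/2$ by Chebyshev's inequality. Undoing the tilt proves \eqref{e:tilt}.

Multiplying over the layers, we obtain
\[
\PP(\mathcal A)\ge2^{-L}e^{-Cn/n_L^*}\ge e^{-Cv_L}.
\]
This proves \eqref{e:goal} and the theorem.\qed

\end{document}
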